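\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem*{rk}{Remark}
\newcommand{\N}{\mathbb N}\newcommand{\Z}{\mathbb Z}\newcommand{\Q}{\mathbb Q}
\newcommand{\A}{\mathcal A}\newcommand{\M}{\mathcal M}\renewcommand{\P}{\mathcal P}
\newcommand{\p}{{\bf p}}\newcommand{\q}{{\bf q}}\newcommand{\fp}{\mathfrak p}

\title{Exact Enumeration and Sampling in Quasi-Linear Time: Holonomic Sequences and Matrices with Specified Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that any coefficient of a fixed D-finite power series over $\Q$, in any number of variables, can be computed with $O(n\log^3n)$ bit operations, where $n$ is the size of the multi-index. No genericity is assumed. Exact sampling from weights of this kind takes $O(n\log^4 n)$ expected time. As an application, binary or non-negative integer matrices with given margins can be counted and uniformly sampled in quasi-linear time whenever all but boundedly many margins are bounded.

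\medskip
{\footnotesize Keywords: D-finite series, holonomic sequences, specified margins, exact counting, exact sampling}
\end{abstract}

\section{Introduction}

Write $N(\p,\q)$ for the number of binary $m\times n$ matrices with row sums $\p$ and column sums $\q$, and $M(\p,\q)$ for the number with entries in $\N=\{0,1,2,\dots\}$. Miller and Harrison \cite{MH} compute both numbers, and sample the matrices uniformly, by dynamic programming. If $b$ is the largest column sum, their time bound is $O(mn^b\log^3n)$ when all margins are bounded, and $O(mn^{2b-1}\log^3n)$ when only $b$ is bounded.

The regular case, in which every margin equals a fixed $b$, is much faster. The counts then satisfy a linear recurrence with polynomial coefficients \cite{Ge}, and the $n$th term of such a recurrence costs $O(n\log^3n)$ bit operations \cite{CC,HH}. The exponent does not depend on $b$. It is natural to ask whether irregularity really forces a growing exponent.

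This is an instance of a general question. The counts for bounded irregular margins form a \emph{holonomic} sequence in several indices. So do the coefficients of rational and algebraic functions, multiple binomial sums, and the normalizing constants of log-linear models. With one index, a term of a holonomic sequence takes quasi-linear time. With $d$ indices, the standard method fills a table of about $n^d$ entries.

We show that the number of indices does not affect the exponent. \emph{Every holonomic sequence $\Z^d\to\Q$ can be evaluated at any point of size at most $n$ in $O(n\log^3n)$ bit operations.} This is optimal up to a factor $\log^2n$, since $n!$ has order $n\log n$ digits.

For matrices, suppose that at most $k$ row sums and at most $k$ column sums exceed $k$, and let $c$ be the sum of all entries. For fixed $k$, we count in time $O(c\log^3c)$ and sample in expected time $O(c\log^5c)$. This covers bounded margins, and binary matrices with a bounded number of rows. The $100\times100$ example of \cite{MH} satisfies the hypothesis with $k=5$.

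The difficulty is that a recurrence gives no information where its leading coefficient vanishes, and with several indices this can happen on an infinite set. For a small example, take $a(i,j)=M((i,j),(i,j))=1+\min(i,j)$. For $i\ge1$ and $j\geq0$,
$$(i-j)\,\big(a(i+1,j)-2a(i,j)+a(i-1,j)\big)=0 .$$
This recurrence cannot carry us across the diagonal. However, the diagonal is a hyperplane, and the values on and next to it are holonomic sequences with one index fewer. Our algorithm rests on the fact that the same is true in general.

The remaining sections are:
\begin{itemize}
\item[\S2] Main results
\item[\S3] Brief review
\item[\S4] Applications
\item[\S5] Proof of the recurrences
\item[\S6] Computation time.
\end{itemize}

\section{Main results: Recurrences, Bounds, Algorithms}

Let $K$ be a field of characteristic zero and $R=K[s_1,\dots,s_d]$. For $w\in\Z^d$, put $|w|=\sum|w_i|$ and $(\tau^wf)(s)=f(s+w)$. Let $\A=\bigoplus_w R\,S^w$ be the algebra with $S^wS^{w'}=S^{w+w'}$ and $S^wf=(\tau^wf)S^w$. It acts on sequences $a:\Z^d\to K$ by
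$$(fa)(v)=f(v)a(v),\qquad (S^wa)(v)=a(v+w).$$
Let $\A_t$ be the span of the $s^\alpha S^w$ with $|\alpha|+|w|\le t$. An element $u$ of an $\A$-module, for instance a sequence, is \emph{holonomic} if $\dim_K\A_tu=O(t^d)$. A power series in $x_1,\dots,x_d$ is \emph{D-finite} if its partial derivatives of all orders span a finite-dimensional space over $K(x)$.

The following facts are standard \cite{Be,Li1,Li2}. We include short proofs in Section~\ref{sec:pf}.

\begin{lem}[Closure]\label{lem:closure}\
\begin{enumerate}
\item A sequence supported on $\N^d$ is holonomic if and only if its generating function is D-finite.
\item If $a,a'$ are holonomic, so are $a(v)a'(v)$ and $a(Jv+w)$, for any integer matrix $J$ with $d$ rows and any $w\in\Z^d$.
\item If $a$ is holonomic and supported on $\N^d$, its partial sums in any one index are holonomic.
\end{enumerate}
\end{lem}

In particular, factorials, their reciprocals, geometric sequences, and indicators of integer linear equations and inequalities may be used as factors.

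A polynomial is \emph{integer-linear} if it is a product of nonzero polynomials $P(\ell(s))$, where $P$ is univariate and $\ell$ is a nonzero linear form with integer coefficients. Let $\P$ be the set of these polynomials. It contains the nonzero constants and is closed under products, factors and shifts. The zeros in $\Z^d$ of an element of $\P$ form a finite union of hyperplanes, each an affine copy of $\Z^{d-1}$.

\begin{thm}[Recurrences]\label{thm:rec}
Let $a:\Z^d\to K$ be holonomic, $d\ge1$. There are a finite set $B\subset\Z^d$ containing $0$, a polynomial $D\in\P$, and matrices $A_e\in R^{B\times B}$ for $e\in\{\pm e_1,\dots,\pm e_d\}$, such that the vector $U(v)=(a(v+w))_{w\in B}$ satisfies
\begin{equation}\label{eq:rec}
D(v)\,U(v)=A_e(v)\,U(v+e)
\end{equation}
for every $e$ and every $v\in\Z^d$.
\end{thm}

Call the hyperplanes on which $D$ vanishes \emph{singular}. For each singular hyperplane $H$ and each $w\in B$, the restriction of $a$ to $H+w$ is a holonomic sequence in $d-1$ indices, by Lemma~\ref{lem:closure}(2). Theorem~\ref{thm:rec} applies to it in turn.

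\begin{alg}[Evaluation]\label{alg:eval}\ \\
Input: $v\in\Z^d$.\\
Output: $a(v)$.\\
Storage (independent of $v$): $B$, $D$, the $A_e$ and $U(0)$, together with the corresponding data for each of the finitely many restrictions above.
\begin{enumerate}
\item If $d=0$, return the single stored value.
\item Let $v=v_0,v_1,v_2,\dots$ be the path to $0$ that brings the coordinates to zero one after another, by unit steps. Let $v_j$ be its first point with $D(v_j)=0$, or its last point if there is none.
\item If $v_j=0$, look up $U(v_j)$. Otherwise choose a singular hyperplane through $v_j$, and find each entry of $U(v_j)$ by a recursive call in dimension $d-1$.
\item Using balanced product trees, compute
$$\Pi=A_{v_1-v_0}(v_0)\cdots A_{v_j-v_{j-1}}(v_{j-1}),\qquad \Delta=D(v_0)\cdots D(v_{j-1}).$$
\item Return the entry of $\Pi\,U(v_j)/\Delta$ indexed by $0$.
\end{enumerate}
\end{alg}

\begin{thm}[Bounds]\label{thm:bounds}
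Fix a holonomic sequence $a:\Z^d\to K$. Let $|v|\le n$, with $n\ge2$.
\begin{enumerate}
\item If $K=\Q$, then $a(v)$ can be computed in $O(n\log^3n)$ bit operations.
\item For any $K$, it can be computed in $n^{1/2}(\log n)^{O(1)}$ field operations.
\item Suppose that $K=\Q(z_1,\dots,z_r)$ and that $a$ takes values in $\Q[z]$. Given $z^*\in\Q^r$ of bit length $\lambda$, the value of $a(v)$ at $z^*$ can be computed in $n^2\lambda\,(\log n\lambda)^{O(1)}$ bit operations.
\end{enumerate}
\end{thm}

Fast evaluation also gives exact sampling, with no table of intermediate counts. Fix a holonomic $\omega:\Z^{d}\times\Z^{d'}\to\Q_{\ge0}$ supported on $\N^{d+d'}$.

\begin{alg}[Sampling]\label{alg:samp}\ \\
Input: $y\in\N^d$ and $n\ge\max(|y|,2)$, such that $\omega(y,\cdot)$ has positive total weight on $\{0,\dots,n\}^{d'}$.\\
Output: a point $v$ of this cube, with probability proportional to $\omega(y,v)$.
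\begin{enumerate}
\item Let the current box be the whole cube.
\item If the box is a single point, return it.
\item Bisect a longest side. Find the weights of the two halves by applying Algorithm~\ref{alg:eval} to the partial sums of $\omega$.
\item Keep one half with probability proportional to its weight, and go to (2).
\end{enumerate}
\end{alg}

\begin{thm}[Sampling time]\label{thm:samp}
Given fair random bits, Algorithm~\ref{alg:samp} is exact and takes $O(n\log^4n)$ expected bit operations.
\end{thm}

The stored data need not be supplied by hand.

\begin{prop}[Preprocessing]\label{prop:eff}
Let $K$ be $\Q$ or $\Q(z_1,\dots,z_r)$, and let $a$ be supported on $\N^d$. Suppose we are given a procedure, however slow, for the values of $a$. Suppose we are also given, for each $i$, a nonzero linear differential equation in $\partial/\partial x_i$ with coefficients in $K[x]$ that its generating function satisfies. Then the storage of Algorithm~\ref{alg:eval} can be computed. The same holds for any sequence built from such sequences by Lemma~\ref{lem:closure}(2,3).
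\end{prop}

Finally, call $(\p,\q)$ \emph{$k$-light} if at most $k$ entries of $\p$, and at most $k$ entries of $\q$, exceed $k$. Equivalently, both Durfee squares have side at most $k$. Throughout, $C(k)$ denotes a computable function of $k$.

\begin{thm}[Margins]\label{thm:margins}
Let $(\p,\q)$ be $k$-light, with positive entries and $c=\sum p_i=\sum q_j\ge2$.
\begin{enumerate}
\item $N(\p,\q)$ and $M(\p,\q)$ can be computed in $C(k)\,c\log^3c$ bit operations.
\item An exactly uniform binary (or $\N$-valued) matrix with these margins, if one exists, can be drawn in $C(k)\,c\log^5c$ expected bit operations. It is returned as a list of nonzero entries.
\end{enumerate}
\end{thm}

\begin{rk}
The implied constants depend on the sequence. We prove no explicit bound on them and make no claim about practical speed. Theorem~\ref{thm:margins} does not cover bounded column sums together with unboundedly many large row sums, a case that \cite{MH} does handle in polynomial time.
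\end{rk}

\section{Brief review}

Recurrences for regular margins come from Gessel's theory of D-finite symmetric functions \cite{Ge}. They have been made effective in \cite{CMS}, and computed for regular graphs in \cite{CM,Ev}. For irregular bounded margins or degrees, the polynomial-time methods in \cite{MH} and \cite[\S3.3]{Kl} tabulate all multiplicity vectors. For unrestricted margins, a recent preprint shows that both counting problems are \#P-complete even with unary input \cite{Dich}. Sampling is nevertheless possible in polynomial time: see \cite{OAI} for exact sampling of $\N$-valued matrices, and \cite{FQW} for the binary swap chain.

For sequences with one index, Theorem~\ref{thm:bounds}(1,2) is due to Chudnovsky and Chudnovsky \cite{CC}; see also \cite{BGS}. We use their methods along each segment of the path. For two indices, Massazza and Radicioni \cite{MR} gave an algorithm with a linear number of arithmetic operations. The holonomic gradient method follows contiguity relations to evaluate particular hypergeometric families, including two-way tables with generic weights \cite{TGKT}, and Mano \cite{Ma} used such evaluations for direct sampling. To our knowledge, neither the bounds of Theorems~\ref{thm:bounds} and~\ref{thm:samp} for arbitrary holonomic sequences nor Theorem~\ref{thm:margins} was known.

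We do not claim to have discovered the role of hyperplanes. For first-order scalar recurrences it is the content of the Ore--Sato theorem and of work on the Wilf--Zeilberger conjecture \cite{AP,CK}. For systems over $K(s)$, the location of the poles on hyperplanes is due to Sabbah \cite{Sa}; see also \cite{LS}. Theorem~\ref{thm:rec} is a form of his result, and Lemma~\ref{lem:lattice} is a matrix version of the Ore--Sato argument. An algorithm needs identities that hold at \emph{every} lattice point, whereas an identity over $K(s)$ may fail on a hypersurface. We therefore give a complete proof of the form we use. The dimension counts follow Bernstein \cite{Be}.

\section{Applications}

\subsection{Matrices with specified margins}

We deduce Theorem~\ref{thm:margins} from the general results. Set aside $k$ \emph{designated} rows that include every row with sum above $k$, padding with zero rows if needed. Let $p'\in\N^k$ list their sums. For $1\le i\le k$, let $\alpha_i$ be the number of other rows with sum $i$. Define $q'$ and $\beta$ from the columns in the same way. Let $T(p',q',\alpha,\beta)$ be the number of binary (or $\N$-valued) matrices with these margins, and put $T=0$ outside $\N^{4k}$.

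\begin{lem}\label{lem:T}
$T$ is holonomic.
\end{lem}

\begin{proof}
We adapt Gessel's scalar product argument \cite{Ge}. Put $\epsilon_l=(-1)^{l-1}$ in the binary case and $\epsilon_l=1$ in the $\N$-valued case. Let $P_l$ denote the $l$th power sum. The number of matrices is the coefficient of $x^{\p}y^{\q}$ in
$$\Omega(x,y)=\exp\sum_{l\ge1}\epsilon_lP_l(x)P_l(y)/l,$$
which equals $\prod(1+x_iy_j)$ or $\prod(1-x_iy_j)^{-1}$, respectively.

Split the variables into designated ones $x',y'$ and the others $x'',y''$. No exponent of $x''$ or $y''$ that we extract exceeds $k$. We may therefore discard $P_l(x'')$ and $P_l(y'')$ for $l>k$.

Introduce variables $\xi_l,\eta_l$ for $1\le l\le k$. Let $\langle\cdot\rangle$ be the linear map that sends $\xi^\gamma\eta^\gamma$ to $\kappa(\gamma)=\prod_l\gamma_l!\,(\epsilon_ll)^{\gamma_l}$, and sends $\xi^\gamma\eta^{\gamma'}$ to $0$ if $\gamma\ne\gamma'$. Expanding the exponentials gives
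$$\Big\langle\exp\sum_{l\le k}(X_l\xi_l+Y_l\eta_l)/l\Big\rangle=\exp\sum_{l\le k}\epsilon_lX_lY_l/l .$$
Put $\tilde\xi_l=\xi_l+\epsilon_lP_l(y')$ and $\tilde\eta_l=\eta_l+\epsilon_lP_l(x')$. Then $\Omega(x,y)$ may be replaced by
$$\Omega(x',y')\,\Big\langle\exp\sum_{l\le k}\big(P_l(x'')\tilde\xi_l+P_l(y'')\tilde\eta_l\big)/l\Big\rangle .$$

Define polynomials $g_i$ by $\sum_ig_i(\xi)X^i=\exp\sum_{l\le k}\xi_lX^l/l$. Extracting the required monomial in $x'',y''$ turns the exponential inside the brackets into $\prod_ig_i(\tilde\xi)^{\alpha_i}g_i(\tilde\eta)^{\beta_i}$. Let $\phi(p',q',\alpha,\beta,\gamma,\gamma')$ be the coefficient of $x'^{p'}y'^{q'}t^\alpha z^\beta\xi^\gamma\eta^{\gamma'}$ in
$$\Phi=\Omega(x',y')\exp\sum_{i=1}^k\big(t_ig_i(\tilde\xi)+z_ig_i(\tilde\eta)\big).$$
We have shown that
$$T(p',q',\alpha,\beta)=\alpha!\,\beta!\sum_{\gamma\in\N^k}\kappa(\gamma)\,\phi(p',q',\alpha,\beta,\gamma,\gamma).$$
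The logarithmic derivatives of $\Phi$ are rational, so $\Phi$ is D-finite. Nonzero terms have $\gamma_l\le\sum_i i\alpha_i$ for every $l$. The sum is thus a partial sum evaluated at a linear function of $\alpha$, and Lemma~\ref{lem:closure} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margins}]
The argument of $T$ has size at most $2c$. So (1) follows from Lemma~\ref{lem:T}, Theorem~\ref{thm:bounds}(1) and Proposition~\ref{prop:eff}.

For (2) we divide and conquer. A matrix with one row is determined by its column sums. Otherwise split the rows into two nearly equal groups, with data $(p'_1,\alpha^1)$ and $(p'_2,\alpha^2)$. Given a matrix, record two statistics:
\begin{itemize}
\item the vector $q'_1$ of sums of the designated columns over the first group;
\item for $1\le i+j\le k$, the number $\beta_{ij}$ of other columns with sum $i$ over the first group and sum $j$ over the second.
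\end{itemize}
Put $\beta^1_i=\sum_j\beta_{ij}$ and $\beta^2_j=\sum_i\beta_{ij}$. The number of matrices with given statistics is
$$T(p'_1,q'_1,\alpha^1,\beta^1)\;T(p'_2,q'-q'_1,\alpha^2,\beta^2)\;\prod_{l=1}^k\frac{\beta_l!}{\prod_{i+j=l}\beta_{ij}!}$$
if $\sum_{i+j=l}\beta_{ij}=\beta_l$ for all $l$, and is zero otherwise. By Lemma~\ref{lem:closure}, this is holonomic jointly in the data and the statistics.

Draw the statistics by Algorithm~\ref{alg:samp}. For each $l$, distribute the chosen pairs $(i,j)$ with $i+j=l$ among the non-designated columns of sum $l$, uniformly at random. The column sums of the two groups now have their correct joint distribution. Given these sums, the two submatrices of a uniform matrix are independent and uniform. Their margins are again $k$-light, so we drop zero columns and recurse.

A subproblem with total $c'$ costs at most $C(k)\,c'\log^4c$ in expectation, including the random distribution of pairs. The totals at each depth add up to at most $c$, and the depth is $O(\log c)$.
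\end{proof}

\subsection{Structural zeros and products of powers}

\begin{cor}\label{cor:powers}
Fix $f_1,\dots,f_r\in\Q[x_1,\dots,x_d]$. The coefficient of $x^v$ in $f_1^{n_1}\cdots f_r^{n_r}$ can be computed in $O(n\log^3n)$ bit operations, where $n=2+|v|+\sum n_i$.
\end{cor}

\begin{proof}
It is a coefficient of the rational series $\prod_i(1-t_if_i)^{-1}$.
\end{proof}

For example, consider binary matrices with $k$ rows, $n$ columns, and an arbitrary set of cells forced to be zero. A column with sum $j$ and permitted rows $I$ contributes the $j$th elementary symmetric polynomial in $(x_i)_{i\in I}$. There are at most $(k+1)2^k$ such polynomials, so the matrices can be counted in time $C(k)\,n\log^3n$.

Including a factor $1+x_ix_j$ for each edge inside a vertex cover gives the same bound for counting spanning subgraphs with prescribed degrees, in any $n$-vertex graph given with a vertex cover of size $k$.

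\subsection{Log-linear models and permanents}

Fix a matrix $J\in\N^{d\times d'}$ with nonzero columns $J_1,\dots,J_{d'}$, and fix weights $\pi\in\Q_{>0}^{d'}$. Exact conditional inference in the corresponding log-linear model uses the weights $\pi^v/v!$ on the fiber $\{v\in\N^{d'}:Jv=y\}$. Their sum is the coefficient of $x^y$ in the D-finite series $\exp\sum_j\pi_jx^{J_j}$. Hence, for every fiber with $|y|\le n$, the normalizing constant costs $O(n\log^3n)$ and an exact sample costs $O(n\log^4n)$ in expectation. The matrix $J$ and the weights may be arbitrarily degenerate.

Next, repeat row $i$ of a $k\times k$ matrix $Z$ exactly $p_i$ times, and column $j$ exactly $q_j$ times. The resulting $n\times n$ matrix has permanent
$$\p!\,\q!\;[x^{\p}y^{\q}]\exp\sum_{i,j}Z_{ij}x_iy_j .$$
Apply Theorem~\ref{thm:bounds}(3) with the $Z_{ij}$ as parameters. The permanent of a rational matrix with at most $k$ distinct rows and at most $k$ distinct columns can then be computed in time $C(k)\,n^2\lambda\,(\log n\lambda)^{O(1)}$, where $\lambda$ bounds the bit length of an entry.

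\section{Proof of the recurrences}\label{sec:pf}

\subsection{Preliminary observations}

We have $\A_t\A_{t'}\subset\A_{t+t'}$. So if $u$ is holonomic, then so is every element of $\A u$ and of its quotients. Let $\A'\subset\A$ be the corresponding algebra in the first $d-1$ variables. Its elements commute with $s_d$.

\begin{lem}[Restriction]\label{lem:res}
Let $u$ be holonomic and $\M=\A u$. The class $\bar u$ of $u$ in the $\A'$-module $\M/s_d\M$ satisfies $\dim\A'_t\bar u=O(t^{d-1})$.
\end{lem}

\begin{proof}
Put $f(t)=\dim\A_tu$ and $g(t)=\dim\A'_t\bar u$. Let $Z_t$ be the kernel of $s_d$ on $\A_tu$. On $S^{je_d}Z_t$ the operator $s_d$ acts as $-j$. These spaces, for $0\le j\le t$, are therefore independent subspaces of $\A_{2t}u$. Hence $\dim Z_t\le f(2t)/(t+1)=O(t^{d-1})$. Next,
$$g(t)\le\dim\big(\A_tu/s_d\A_{t-1}u\big)=f(t)-f(t-1)+\dim Z_{t-1}.$$
Since $g$ is nondecreasing, summing this bound over $t+1,\dots,2t$ gives $t\,g(t)\le f(2t)+O(t^d)$.
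\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
(1) On the generating function $G$, the operator $S^w$ acts as $x^{-w}$, and $s_i$ acts as $\theta_i=x_i\,\partial/\partial x_i$.

Suppose that $G\ne0$ lies in a $\theta$-stable space with $K(x)$-basis $G=G_1,\dots,G_r$. Choose a nonzero polynomial $h$ with $h\,\theta_iG_j\in\sum_lK[x]G_l$ for all $i,j$. By induction, $h^{|\alpha|}\theta^\alpha G$ is a combination of the $G_l$ with polynomial coefficients of degree $O(|\alpha|)$. So $(hx_1\cdots x_d)^t\A_tG$ consists of combinations with coefficients of degree $O(t)$, and has dimension $O(t^d)$.

Conversely, if $r$ of the series $\theta^\alpha G$ are independent over $K(x)$, then $\dim\A_{t+t_0}G\ge r\binom{t+d}{d}$ for some $t_0$ and all $t$. This bounds $r$ when $G$ is holonomic.

(2) Three operations preserve holonomy.
\begin{itemize}
\item The external product $(a\otimes a')(v,v')=a(v)a'(v')$, because the dimensions multiply at most.
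\item An invertible affine substitution over $\Z$, because it induces an automorphism of $\A$ taking $\A_t$ into $\A_{O(t)}$.
\item Restriction to $v_d=0$, by Lemma~\ref{lem:res}, because it is $\A'$-linear and kills $s_d\M$.
\end{itemize}
The constant sequence $1$ is holonomic. To obtain $a(Jv+w)$, substitute $(y,v)\mapsto(y+Jv+w,v)$ in $a\otimes1$ and restrict to $y=0$. To obtain $aa'$, substitute $v\mapsto(v,v)$ in $a\otimes a'$.

(3) Partial summation divides $G$ by $1-x_i$, which preserves D-finiteness.
\end{proof}

\begin{lem}[Stabilizers]\label{lem:stab}
Let $\fp$ be an ideal of $R$, and let $\Gamma=\{w\in\Z^d:\tau^w\fp=\fp\}$. There is a $\Z$-basis $\ell_1,\dots,\ell_d$ of the integer linear forms, and a number $\rho$, such that $\Gamma$ is the kernel of
$$\varphi=(\ell_1,\dots,\ell_\rho):\Z^d\to\Z^\rho$$
and $\fp$ is generated by $\fp\cap K[\ell_1,\dots,\ell_\rho]$.
\end{lem}

\begin{proof}
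Let $w\in\Gamma$ and $f\in\fp$. Then $f(s+jw)\in\fp$ for every integer $j$. By interpolation, every coefficient of $f(s+Xw)$, as a polynomial in $X$, lies in $\fp$.

It follows that $\fp$ is invariant under translation by any rational multiple of $w$. Thus $\Z^d/\Gamma$ is torsion-free, which gives the basis. It also follows that $\fp$ is closed under $\partial/\partial\ell_j$ for $j>\rho$. Expand $f\in\fp$ in monomials in $\ell_{\rho+1},\dots,\ell_d$. Differentiation puts the coefficient of a monomial of top degree in $\fp$. Subtracting that term and repeating puts every coefficient in $\fp$.
\end{proof}

\subsection{Torsion lies on hyperplanes}

The next lemma converts identities over $K(s)$ into identities at every lattice point.

\begin{lem}\label{lem:tors}
Let $\M$ be an $\A$-module all of whose elements are holonomic. Any element of $\M$ killed by a nonzero polynomial is killed by an element of $\P$.
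\end{lem}

\begin{proof}
The elements killed by some member of $\P$ form an $\A$-submodule. After passing to the quotient, we may assume that this submodule is zero. We must then show that $\M$ has no $R$-torsion.

Suppose it does. Among the annihilators in $R$ of nonzero torsion elements, choose a maximal one, $\fp=\operatorname{Ann}(u)$. It is a nonzero prime ideal, disjoint from $\P$. Apply Lemma~\ref{lem:stab} to it. Since $\fp$ is nonzero and proper, $\rho\ge1$. Also $\fp\cap K[\ell_1]=0$, and $R/\fp$ is a polynomial ring in $\ell_{\rho+1},\dots,\ell_d$ over a quotient of $K[\ell_1,\dots,\ell_\rho]$. So $\ell_1,\ell_{\rho+1},\dots,\ell_d$ are algebraically independent modulo $\fp$. Writing $R_{\le t}$ for the polynomials of degree at most $t$, we get
$$\dim R_{\le t}\,u=\Omega(t^{d-\rho+1}).$$

The module $S^wRu$ is isomorphic to $R/\tau^w\fp$. For $w$ in different cosets of $\Gamma$, the primes $\tau^w\fp$ are distinct and have the same height, so none contains another. The sum of the corresponding modules is therefore direct. Indeed, any one term of a finite relation can be isolated by multiplying by an element that lies in all the other primes but not in its own.

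There are $\Omega(t^\rho)$ cosets with a representative satisfying $|w|\le t$. For each of these, $S^wR_{\le t}u\subset\A_{2t}u$. Hence $\dim\A_{2t}u=\Omega(t^{d+1})$, contradicting holonomy.
\end{proof}

\subsection{Removing the other denominators}

Let $R_\P\subset K(s)$ be the ring of fractions with denominators in $\P$. It is Noetherian.

\begin{lem}\label{lem:lattice}
Let $V$ be a finite-dimensional $K(s)$-vector space whose $R$-module structure extends to an $\A$-module structure. Then $V$ contains a finitely generated $R_\P$-module $\Lambda$ that spans $V$ and is stable under every $S^w$.
\end{lem}

\begin{proof}
Let $L$ be the $R$-span of a basis of $V$. In this proof $p$ ranges over the irreducible polynomials not in $\P$, up to scalars. Let $R_{(p)}$ be the localization at $p$, and put
$$L_p(v)=R_{(p)}\,S^vL\subset V .$$
Then
\begin{equation}\label{eq:equi}
S^wL_p(v)=L_{\tau^wp}(v+w).
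\end{equation}
Choose $g\ne0$ in $R$ with $R[1/g]\,S^{e_i}L=R[1/g]\,L$ for all $i$. Applying $S^v$ shows that
\begin{equation}\label{eq:step}
L_p(v+e_i)=L_p(v)\quad\text{unless $p$ divides $\tau^vg$.}
\end{equation}

Fix $p$, and apply Lemma~\ref{lem:stab} to the ideal $(p)$. Then $p$ is a polynomial in $\ell_1,\dots,\ell_\rho$. Since $p\notin\P$, we have $\rho\ge2$. As $g$ has finitely many irreducible factors, $\varphi(v)$ takes only finitely many values on the exceptional $v$ in \eqref{eq:step}.

Let $w_1,\dots,w_d$ be the basis of $\Z^d$ dual to $\ell_1,\dots,\ell_d$. A step by $\pm w_j$ consists of boundedly many unit steps. So there is an integer $C_p$ such that $L_p(v\pm w_j)=L_p(v)$ for all $j$ whenever $\|\varphi(v)\|_\infty>C_p$. Because $\rho\ge2$, the set of these $v$ is connected under the steps $\pm w_j$. Hence $L_p(v)$ has a constant value $L_p^\infty$ on this set.

The set has density one in $\Z^d$, so $L_p^\infty$ is characterized as the value taken by $L_p(v)$ on a set of density one. With \eqref{eq:equi}, this gives
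\begin{equation}\label{eq:equi2}
S^wL_p^\infty=L_{\tau^wp}^\infty .
\end{equation}

We claim that $L_p^\infty=L_p(0)$ for all but finitely many $p$. If no shift of $p$ divides $g$, this follows from \eqref{eq:step}. The remaining $p$ lie in finitely many orbits under shifts. Within the orbit of a given $p$, if $\|\varphi(w)\|_\infty>C_p$, then
$$L_{\tau^wp}^\infty=S^wL_p^\infty=S^wL_p(-w)=L_{\tau^wp}(0).$$
Since $\tau^wp$ is determined up to a scalar by $\varphi(w)$, only finitely many members of the orbit are left. This proves the claim.

Each $L_p^\infty$ is a finitely generated $R_{(p)}$-module spanning $V$. By the claim, there is a single $h\ne0$ in $R$ with
$$hL_p(0)\subset L_p^\infty\subset h^{-1}L_p(0)\quad\text{for all }p .$$
Put $\Lambda=\bigcap_pL_p^\infty$, where an empty intersection means $V$. Unique factorization gives $\bigcap_pL_p(0)=R_\P L$. Hence $hR_\P L\subset\Lambda\subset h^{-1}R_\P L$, so $\Lambda$ spans $V$ and is finitely generated over $R_\P$. It is stable under shifts by \eqref{eq:equi2}.
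\end{proof}

\subsection{Proof of Theorem~\ref{thm:rec}}

We prove the result for any holonomic element $u$ of an $\A$-module, with $U=(S^wu)_{w\in B}$ and with \eqref{eq:rec} read as $DU=A_eS^eU$.

Put $\M=\A u$ and $V=K(s)\otimes_R\M$, and let $\iota:\M\to V$ be the natural map. The shifts extend to $V$, and the elements $\iota(S^wu)$ span it. If $r$ of them are independent, then $\dim\A_{t+t_0}u\ge r\binom{t+d}{d}$ for some $t_0$ and all $t$. So $V$ is finite-dimensional. Take $\Lambda$ from Lemma~\ref{lem:lattice}.

Every element of $V$ has a nonzero polynomial multiple in $\Lambda$. Thus the $\A$-module $\M/\iota^{-1}(\Lambda)$ consists of $R$-torsion. By Lemma~\ref{lem:tors}, each element of $\iota(\M)$ is carried into $\Lambda$ by some member of $\P$. Members of $\P$ are invertible in $R_\P$, so $\iota(\M)\subset\Lambda$. Therefore $R_\P\,\iota(\M)$ is finitely generated over $R_\P$. Choose a finite set $B\ni0$ such that the $\iota(S^wu)$, $w\in B$, generate it.

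Clearing denominators, we find $D_0\in\P$ and polynomial matrices $A'_e$ such that all entries of $D_0S^eU-A'_eU$ lie in $\ker\iota$. This kernel is the $R$-torsion of $\M$. By Lemma~\ref{lem:tors} again, we may multiply $D_0$ and the $A'_e$ by an element of $\P$ so that
$$D_0S^eU=A'_eU$$
holds in $\M$ itself, for every $e$. Applying $S^{-e}$ gives $(\tau^{-e}D_0)\,U=(\tau^{-e}A'_e)\,S^{-e}U$. Now take $D=\prod_e\tau^{-e}D_0$ and absorb the extra factors into the matrices.

When $u=a$, the elements of $\M$ are sequences, so these identities hold at every point of $\Z^d$. \qed

\section{Computation time}

We use the fact that $t$-bit integers can be multiplied in $O(t\log t)$ bit operations \cite{HH}. Exact division and greatest common divisors then take $O(t\log^2t)$ by the standard fast algorithms.

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
By the choice of $v_j$, we have $\Delta\neq0$. Iterating \eqref{eq:rec} gives $\Delta\,U(v)=\Pi\,U(v_j)$. Correctness of Algorithm~\ref{alg:eval} follows by induction on $d$.

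A call makes at most $|B|$ recursive calls, each in one dimension fewer. The identifications of hyperplanes with $\Z^{d-1}$ are fixed affine maps. Hence the total number of calls is bounded independently of $v$, and all their arguments have size $O(n)$. Within a call, the path consists of at most $d$ segments. The point $v_j$ is found by solving a bounded number of linear equations on each segment.

(1) Scale the stored $D$ and $A_e$ to have integer coefficients. Each of the $O(n)$ factors in step (4) is a matrix of fixed size with entries of $O(\log n)$ bits. A product tree has $O(\log n)$ levels, each containing $O(n\log n)$ bits in total. It therefore costs $O(n\log^3n)$. Step (5) uses a bounded number of operations on fractions, and by induction on $d$ these have $O(n\log n)$ bits. Reduction to lowest terms fits within the same bound.

(2) On each segment, the factors are the values at consecutive integers of a univariate polynomial matrix of bounded size and degree. A product of $O(n)$ such values can be computed in $n^{1/2}(\log n)^{O(1)}$ field operations \cite{CC,BGS}.

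(3) Scale the stored $D$ and $A_e$ to have coefficients in $\Z[z]$. The paths chosen by the algorithm depend only on $v$. Across all calls, it divides by $O(n)$ nonzero polynomials in $z$, each of degree less than a fixed $\delta$. Some of them may vanish at $z^*$, so we approach $z^*$ along a line.

Each divisor vanishes at the point $(j,j^\delta,\dots,j^{\delta^{r-1}})$ for fewer than $\delta^r$ integers $j$. Trying $O(n)$ values of $j$ therefore gives a point $z^0$ of bit length $O(\log n)$ at which none vanishes. This search costs $n^2(\log n)^{O(1)}$.

Substitute $z=z^*+X(z^0-z^*)$ and run the algorithm along the same paths, keeping numerators and denominators separately. We obtain $a(v)$ on this line as a quotient $F_1(X)/F_2(X)$, with $F_2(1)\ne0$. After clearing denominators, all polynomials involved have degree $O(n)$ and integer coefficients of $O(n(\lambda+\log n))$ bits. Product trees and Kronecker substitution compute them within the stated bound. The quotient is a polynomial in $X$. So if $X^i$ is the lowest power occurring in $F_2$, the required value is $[X^i]F_1/[X^i]F_2$.
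\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samp}]
By Lemma~\ref{lem:closure}(3), the sequence $W(y,v)=\sum_{v'\le v}\omega(y,v')$ is holonomic. The weight of a box is a signed sum of $2^{d'}$ values of $W$. It therefore costs $O(n\log^3n)$ and is a fraction of $O(n\log n)$ bits.

To choose a half exactly, compare fair bits with the binary expansion of the required probability, stopping at the first difference. This reads two digits in expectation, and each digit costs $O(n\log n)$. There are $O(\log n)$ bisections. The conditional probabilities multiply to $\omega(y,v)$ divided by the total weight.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eff}]
Say that a left ideal $I\subset\A$ \emph{certifies} $a$ if it annihilates $a$, we can enumerate its elements, and the class of $1$ in $\A/I$ is holonomic.

The given differential equations generate a left ideal of finite codimension in $K(x)\langle\theta_1,\dots,\theta_d\rangle$. Its intersection with $\A=K[x^{\pm1}]\langle\theta_1,\dots,\theta_d\rangle$ certifies $a$, by the first part of the proof of Lemma~\ref{lem:closure}(1).

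Certificates can be carried through each operation used in that lemma.
\begin{itemize}
\item For an external product, take the ideal generated by the two certificates.
\item For an invertible affine substitution, apply the corresponding automorphism.
\item For restriction to $v_d=0$, take $(I+s_d\A)\cap\A'$. This is a certificate by Lemma~\ref{lem:res} applied to $\A/I$.
\item For a partial sum, note that $\A_t$ contains $\Omega(t^{d+1})$ monomials $x^w\theta_i^j$. They are dependent modulo $I$ for large $t$, so enumerating $I$ produces a differential equation in each variable $x_i$. Substituting $G=(1-x_l)\tilde G$ gives such equations for the generating function $\tilde G$ of the partial sums.
\end{itemize}

Theorem~\ref{thm:rec} was proved for arbitrary holonomic elements, so it applies to $1\in\A/I$. Thus there is a tuple $(B,D,(A_e))$ whose relations all lie in $I$. Enumerate candidate tuples, with $D$ written as a product of polynomials $P(\ell(s))$, in parallel with the elements of $I$. This search terminates. The integer roots of the $P$ give the singular hyperplanes, and we repeat the search for each restriction. The recursion is finite. The only other stored data are finitely many values of $a$, which the slow procedure supplies.
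\end{proof}

\end{document}
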